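# The vector epsilon algorithm vs. projection methods for linear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wynn's vector epsilon algorithm (VEA), applied to the iterates $x_{j+1}=Ax_j+b$ with $I-A$ nonsingular, is shown to be equivalent to a symplectic Arnoldi method for a system of twice the size. No structure is required of $A$, and in exact arithmetic VEA cannot break down before the solution appears in its table. Conversely, minimal polynomial extrapolation, reduced rank extrapolation, modified minimal polynomial extrapolation, and the topological epsilon algorithm are obtained by applying VEA, with an indefinite quadratic form, to an auxiliary sequence, provided that two sequences of determinants do not vanish. For real systems with positive definite symmetric part, the first two methods need only an ordinary norm and no proviso. A single epsilon table then holds the Arnoldi iterates in its even columns and the inverted GMRES residuals in its odd columns.

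**Keywords:** Vector epsilon algorithm, extrapolation, projection, Krylov subspace methods, skew-symmetric forms, breakdown.

## 1. Introduction

The aim of this paper is to extend the correspondence between extrapolation and projection methods to the vector epsilon algorithm (VEA) of Wynn [19], and then to derive the other classical vector extrapolation methods from VEA. These are minimal polynomial extrapolation (MPE) [3], reduced rank extrapolation (RRE) [5,13], modified minimal polynomial extrapolation (MMPE) [17], and the topological epsilon algorithm (TEA) [1]. Sidi [15, Theorems 2.3 and 2.4] proved that on linearly generated sequences these four, whenever defined, are Krylov subspace methods. He identified MPE with the Arnoldi method, RRE with the generalized conjugate residual method (equivalently GMRES), and TEA with the Lanczos method. Walker and Ni [18] gave a corresponding result for Anderson acceleration. A common framework for all these transformations is developed in [2], and a recent survey is [10].

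Less is known about VEA. McLeod [12] and Graves-Morris [8] proved finite termination under the hypothesis that no division by zero occurs. Graves-Morris and Jenkins [9] described the associated rational approximants by a skew-symmetric linear system, which Chang, He, Hu, and Li [4] related to skew-orthogonality. The work closest to ours is that of Salam and Graves-Morris [14]. They showed that VEA produces Krylov subspace approximations and identified it, for a special class of matrices, with a preconditioned Lanczos method. We know of no earlier equivalence valid for all matrices, and of no earlier result in the converse direction.

In Section 2 we prove that, for every nonsingular linear system, VEA is equivalent to a symplectic Arnoldi method for a doubled system. We also show that division by zero can occur only after the solution has been found, and for injective $A$ we determine the exact column in which this happens. In Section 3 we prove the converse: under an explicit determinantal condition, MPE, RRE, MMPE, and TEA are instances of Wynn's recursion for a suitable sequence and quadratic form. For MPE and RRE on real systems with positive definite symmetric part, the condition is automatic and the form can be taken positive definite. We end with a version for sequences that are not generated linearly.

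All statements concern exact arithmetic. The constructions of Section 3 are not offered as competitors of existing implementations, such as the recursive algorithms of Ford and Sidi [7].

## 2. VEA vs. projection methods

Let $X$ be a real or complex vector space with a symmetric bilinear form $\langle\cdot,\cdot\rangle$, which may be indefinite or degenerate. When $\langle v,v\rangle\ne0$ we put $v^{-1}=v/\langle v,v\rangle$.

### 2.1. Algebraic properties of VEA

For a sequence $x_0,x_1,\ldots$ in $X$, VEA is the recursion

$$\varepsilon_{-1}^{(n)}=0,\qquad \varepsilon_0^{(n)}=x_n,\qquad \varepsilon_{m+1}^{(n)}=\varepsilon_{m-1}^{(n+1)}+\big(\varepsilon_m^{(n+1)}-\varepsilon_m^{(n)}\big)^{-1}.\tag{2.1}$$

We say that $\varepsilon_m^{(n)}$ *exists* if no zero denominator is met in computing it from $x_n,\ldots,x_{n+m}$. Wynn's algorithm is the case of a real inner product. His algorithm for complex vectors is included by regarding the space as real, with $\langle x,y\rangle=\operatorname{Re}(x,y)$; the conjugation in his inverse only conjugates the odd columns.

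Let $\mathcal P$ be the space of polynomials in $z$, and $\mathcal P_m$ the subspace of degree at most $m$, with $\mathcal P_{-1}=\{0\}$. Put $u_j=x_{j+1}-x_j$. For $p=\sum p_jz^j$ write

$$x[p]=\sum p_jx_j,\qquad u[p]=\sum p_ju_j=x[(z-1)p].$$

**Lemma 2.1.** *There is exactly one skew-symmetric bilinear form $\omega$ on $\mathcal P$ such that*

$$\omega(p,zp)=\langle u[p],u[p]\rangle\quad\text{for all }p\in\mathcal P.\tag{2.2}$$

**Proof.** By polarization, (2.2) is equivalent to

$$\omega(p,zt)-\omega(zp,t)=2\langle u[p],u[t]\rangle\quad\text{for all }p,t\in\mathcal P.\tag{2.3}$$

Substitution of monomials shows that (2.3) holds for the skew form given by

$$\omega(z^i,z^j)=\sum_{l=i}^{j-1}\langle u_l,u_{i+j-1-l}\rangle,\qquad i\le j.\tag{2.4}$$

For the difference of two solutions of (2.3), the value at $(z^i,z^j)$ depends only on $i+j$. The difference is thus both symmetric and skew, hence zero. □

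Define

$$V_{n,m}=z^n\mathcal P_m,\qquad W_{n,m}=\begin{cases}V_{n,m},& m\text{ odd},\\ z^n(z-1)\mathcal P_{m-1},& m\text{ even}.\end{cases}$$

We call the pair $(n,m)$ *regular* if $\omega$ is nondegenerate on $W_{n,m}$. For a regular pair there is a unique $P=P_{n,m}\in V_{n,m}$ with

$$P(1)=1,\quad \omega(t,P)=0\quad\text{for all }t\in V_{n,m}\qquad(m\text{ even}),\tag{2.5a}$$

$$\omega(t,P)=t(1)\quad\text{for all }t\in V_{n,m}\qquad(m\text{ odd}).\tag{2.5b}$$

This is clear for odd $m$, and then $P(1)=\omega(P,P)=0$. For even $m$, the conditions with $t\in W_{n,m}$ determine $P\in z^n+W_{n,m}$, and the remaining condition $\omega(P,P)=0$ is automatic. Pairs with $m=-1,0$ are always regular, with $P_{n,-1}=0$ and $P_{n,0}=z^n$. Note that $P_{n,m}\ne0$ for $m\ge0$.

In the Euclidean case, (2.5a) with (2.4) is the system of Graves-Morris and Jenkins [9]. We need arbitrary forms, the odd columns, and an exact criterion for existence, so we give a direct proof.

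**Theorem 2.2.** *The vector $\varepsilon_m^{(n)}$ exists if and only if all pairs $(n',m')$ with $n'\ge n$ and $n'+m'\le n+m$ are regular. In that case $\varepsilon_m^{(n)}=x[P_{n,m}]$.*

**Proof.** Let $m\ge0$, and suppose that $(n,m)$, $(n+1,m)$, and $(n+1,m-1)$ are regular. Denote their polynomials by $P$, $P'$, and $P''$ respectively, and put $\delta=\omega(P,P')$. By (2.1) and induction on $m$, it suffices to prove the following:

(i) $\langle x[P'-P],x[P'-P]\rangle=\delta$;

(ii) $(n,m+1)$ is regular if and only if $\delta\ne0$;

(iii) if $\delta\neq0$, then $P_{n,m+1}=P''+(P'-P)/\delta$.

Since $V_{n+1,m-1}=V_{n,m}\cap V_{n+1,m}$, (2.5) gives

$$\omega(t,P'-P)=0\quad\text{for }t\in V_{n+1,m-1}.\tag{2.6}$$

As $P'(1)=P(1)$, we have $P'-P=(z-1)d$ with $d\in V_{n,m}$. The coefficients of $z^n$ in $d$ and $P$ agree, so $d-P\in V_{n+1,m-1}$. By (2.2) and (2.6),

$$\langle u[d],u[d]\rangle=\omega(d,(z-1)d)=\omega(P,P'-P)=\delta .$$

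This proves (i).

The nondegenerate subspace $W''=W_{n+1,m-1}$ has codimension two in $W=W_{n,m+1}$. Thus $W=W''\oplus Y$, where $Y$ is the $\omega$-orthogonal complement of $W''$ in $W$. By (2.5), $P,P'\in Y$. If these nonzero polynomials were proportional, they would lie in $V_{n+1,m-1}\cap W=W''$, which is impossible. Hence they form a basis of $Y$, and (ii) follows.

For (iii), let $T=P''+(P'-P)/\delta$. By (2.6), $T$ satisfies the equations required of $P_{n,m+1}$ for $t\in W''$, and $T(1)=1$ if $m$ is odd. It remains to test $t=P$ and $t=P'$, for both of which $\omega(t,P'-P)=\delta$. If $m$ is even, then $\omega(t,P'')=0$, so $\omega(t,T)=1=t(1)$. If $m$ is odd, then $\omega(t,P'')=-P''(1)=-1$, so $\omega(t,T)=0$. □

### 2.2. Existence of the epsilon table for linear systems

For the rest of Section 2, $X=\boldsymbol B$ is a real Hilbert space, or a complex one regarded as real, and $\langle\cdot,\cdot\rangle$ is its inner product. All polynomials are accordingly real. Let $A$ be a bounded operator with $C=I-A$ invertible, and let

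$$x_{j+1}=Ax_j+b,\qquad s=C^{-1}b,\qquad r(x)=b-Cx.$$

Then $u[p]=p(A)u_0$, and

$$r(x[p])=p(A)u_0\quad\text{if }p(1)=1.\tag{2.7}$$

For $v\in\boldsymbol B$, let $\omega_v$ be the skew form with $\omega_v(p,zp)=\|p(A)v\|^2$, so that $\omega=\omega_{u_0}$. The uniqueness in Lemma 2.1 gives $\omega_0=0$ and

$$\omega_v(gp,gt)=\omega_{g(A)v}(p,t),\qquad g,p,t\in\mathcal P.\tag{2.8}$$

Let $\mathcal J_v=\{p:\omega_v(p,t)=0\text{ for all }t\in\mathcal P\}$. Let $M_v$ be the minimal polynomial of $A$ with respect to $v$, if there is one.

**Lemma 2.3.**

(a) *If $p(A)v=0$ and $\omega_v(p,t)=0$ whenever $\deg t<\deg p$, then $p\in\mathcal J_v$.*

(b) *If $M_v$ exists, then $\mathcal J_v$ is an ideal whose monic generator $\Pi_v$ has even degree, denoted $2\kappa(v)$, and satisfies $M_v\mid\Pi_v\mid M_v^2$. Otherwise $\mathcal J_v=\{0\}$, and we put $\kappa(v)=\infty$.*

(c) *$\omega_v$ is nondegenerate on $\mathcal P_{2k-1}$ if and only if $k\le\kappa(v)$.*

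(d) *If $g(A)$ is injective, then $\kappa(g(A)v)=\kappa(v)$, and $g$ is prime to $\Pi_v$ when the latter exists.*

**Proof.** (a) We may assume $p\neq0$. Write any $t$ as $pg+t_0$ with $\deg t_0<\deg p$. By (2.8), $\omega_v(p,pg)=\omega_0(1,g)=0$, so $\omega_v(p,t)=0$.

(b) If $p(A)v=0$, repeated use of (2.3) gives

$$\omega_v(gp,t)=\omega_v(p,gt),\qquad g,t\in\mathcal P.\tag{2.9}$$

Every $p\in\mathcal J_v$ satisfies $\|p(A)v\|^2=\omega_v(p,zp)=0$. By (2.9), $\mathcal J_v$ is therefore an ideal of polynomials that annihilate $v$. If $M_v$ exists, then $\omega_v(M_v^2,t)=\omega_v(M_v,M_vt)=0$ by (2.9) and (2.8), so $M_v^2\in\mathcal J_v$. The quotient $\mathcal P/\mathcal J_v$ carries a nondegenerate skew form, so its dimension $\deg\Pi_v$ is even.

(c) If $k>\kappa(v)$, then $\Pi_v\in\mathcal P_{2k-1}$ and the form is degenerate there. Conversely, suppose that it is degenerate on $\mathcal P_{2k-1}$. Its null space in $\mathcal P_{2k-1}$ has even dimension, hence contains some $p\ne0$ of degree at most $2k-2$. Then $zp\in\mathcal P_{2k-1}$, so $\|p(A)v\|^2=\omega_v(p,zp)=0$. By (a), $p\in\mathcal J_v$, and therefore $\kappa(v)<k$.

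(d) The vectors $v$ and $g(A)v$ are annihilated by the same polynomials, so we may assume that $M_v$ exists. If $h$ were a nonconstant common factor of $g$ and $M_v$, then $g(A)$ would annihilate the nonzero vector $(M_v/h)(A)v$. Thus $g$ is prime to $M_v$, hence to $\Pi_v$, and multiplication by $g$ is a bijection of $\mathcal P/\mathcal J_v$. Now (2.8) gives $\mathcal J_{g(A)v}=\mathcal J_v$. □

From now on $\kappa=\kappa(u_0)$, and $k_0=\deg M_{u_0}$, with $k_0=\infty$ if there is no minimal polynomial.

**Theorem 2.4.** *Let $A$, $b$, and $x_j$ be as above.*

(a) *If $\varepsilon_m^{(n)}$ and $\varepsilon_m^{(n+1)}$ exist and are equal, $m\geq0$, then $m$ is even and both equal $s$. Thus VEA cannot break down before it has produced $s$.*

(b) *If $A$ is injective, then for every $n$ the vector $\varepsilon_m^{(n)}$ exists exactly when $m\le2\kappa$, and $\varepsilon_{2k}^{(n)}=s$ exactly when $k=\kappa$.*

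(c) *If $k_0<\infty$, then $\Pi_{u_0}$ is the least common multiple of $M_{u_0}$ and the denominator of the rational function $f(\xi)=\|(\xi I-A)^{-1}u_0\|^2$, $\xi$ real. We have $k_0/2\le\kappa\le k_0$, and $\kappa=k_0$ if all zeros of $M_{u_0}$ are real.*

**Proof.** By (2.8), the pair $(n,2k-1)$ is regular exactly when $\omega_{u_n}$ is nondegenerate on $\mathcal P_{2k-1}$. The same holds for $(n,2k)$ with $\omega_{Cu_n}$. Lemma 2.3(c),(d) then shows that

$$(n,m)\text{ is regular}\iff m\le2\kappa(u_n).\tag{2.10}$$

(a) Here $\varepsilon_{m+1}^{(n)}$ does not exist, so by Theorem 2.2 the pair $(n,m)$ is regular and $(n,m+1)$ is not. Hence $m=2\kappa(u_n)$. By Lemma 2.3(d) with $g=1-z$, we have $\Pi_{u_n}(1)\ne0$. It follows that $P_{n,m}=z^n\Pi_{u_n}/\Pi_{u_n}(1)$, and (2.7) gives $r(\varepsilon_m^{(n)})=0$.

(b) Lemma 2.3(d) gives $\kappa(u_n)=\kappa$ for all $n$. The statement on existence follows from (2.10) and Theorem 2.2. If $\kappa<\infty$, part (a) gives $\varepsilon_{2\kappa}^{(n)}=s$. Conversely, if $\varepsilon_{2k}^{(n)}=s$, then $z^{-n}P_{n,2k}\in\mathcal J_{u_n}$ by (2.7), (2.5a), and Lemma 2.3(a). Hence $k\ge\kappa$.

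(c) By (2.4), $f(\xi)=\sum_{j\ge0}\omega(1,z^j)\xi^{-j-1}$ for large $\xi$. If $M_{u_0}\mid p$, then (2.9) gives $\omega(z^j,p)=\omega(1,z^jp)$, which is the coefficient of $\xi^{-j-1}$ in $pf$. Thus $p\in\mathcal J_{u_0}$ exactly when $M_{u_0}\mid p$ and $pf$ is a polynomial. The bounds on $\kappa$ follow from Lemma 2.3(b). Finally, $(\xi I-A)^{-1}u_0$ has exact denominator $M_{u_0}$, so a real zero of $M_{u_0}$ of multiplicity $l$ is a pole of $f$ of order $2l$. □

### 2.3. Equivalence of VEA and the symplectic Arnoldi method

Write $K_m(C,v)=\operatorname{span}\{v,Cv,\ldots,C^{m-1}v\}$. Consider an equation $\hat C\hat x=\hat b$ in a space with a skew form $[\cdot,\cdot]$, and an initial vector $\hat x_0$ with residual $\hat r_0$. By the *symplectic Arnoldi method* we mean the Galerkin method

$$\hat s_k\in\hat x_0+K_{2k}(\hat C,\hat r_0),\qquad[\hat t,\hat b-\hat C\hat s_k]=0\quad\text{for all }\hat t\in K_{2k}(\hat C,\hat r_0).\tag{2.11}$$

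This is the Arnoldi method with the inner product replaced by $[\cdot,\cdot]$. For the associated orthogonalization process see Edelman, Jeong, and Schaub [6], who use it to generate skew-orthogonal polynomials.

We apply (2.11) in $\boldsymbol B\times\boldsymbol B$ to the system

$$\begin{pmatrix}C&0\\-I&C^*\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},\qquad[(x;y),(x';y')]=\langle x,y'\rangle-\langle y,x'\rangle,\tag{2.12}$$

starting from $\hat x_0=(x_0;y_0)$ with any $y_0$. Our first main result adds VEA to the list in [15, Theorem 2.4].

**Theorem 2.5.** *For every finite $k\le\kappa$, the iterate $\hat s_k$ for (2.12) exists and is unique. Its first component equals $\varepsilon_{2k}^{(0)}$ whenever the latter exists. That is always so if $A$ is injective, and for any $A$ it can fail only if an earlier entry of the table equals $s$.*

**Proof.** The operator $\hat A=I-\hat C$ maps $\hat v=(x;y)$ to $(Ax;A^*y+x)$. Therefore

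$$[\hat v,\hat A\hat v]=\langle x,A^*y+x\rangle-\langle y,Ax\rangle=\|x\|^2.$$

The first component of $p(\hat A)\hat r_0$ is $p(A)u_0$. By Lemma 2.1,

$$\omega(t,p)=[t(\hat A)\hat r_0,\,p(\hat A)\hat r_0].$$

Since $\hat C$ is invertible, the points of $\hat x_0+K_{2k}(\hat C,\hat r_0)$ are exactly those with residual $P(\hat A)\hat r_0$, where $P\in\mathcal P_{2k}$ and $P(1)=1$. Condition (2.11) becomes $\omega(t,P)=0$ for all $t\in\mathcal P_{2k-1}$.

By (2.10), both $(0,2k-1)$ and $(0,2k)$ are regular. Regularity of the first pair shows that these homogeneous equations have a one-dimensional solution space in $\mathcal P_{2k}$. Regularity of the second supplies the solution $P_{0,2k}$. Hence $P=P_{0,2k}$, and $\hat s_k$ exists uniquely. Its first component has residual $P(A)u_0$, and so equals $x[P_{0,2k}]$ by (2.7). Theorems 2.2 and 2.4 complete the proof. □

The passage to a larger system cannot be avoided, as the next example shows.

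**Example.** Let $\boldsymbol B=\mathbb R^2$, $C=\operatorname{diag}(c,-c)$ with $0<c<1$, and $u_0=(1,1)^T$. The first MPE approximation does not exist, because $\langle u_0,Cu_0\rangle=0$ (compare the example in [15, Section 2.2]). For VEA we have $\kappa=2$ and $P_{0,2}=1+(z-1)^2/c^2$, so that $r(\varepsilon_2^{(0)})=2u_0$ and $\varepsilon_4^{(0)}=s$.

Now $s$ already lies in $x_0+K_2(C,u_0)$. Any method that singles out a point of this set by orthogonality conditions on its residual must return $s$. Hence VEA is not a projection method of this kind on $\boldsymbol B$ itself. By Theorem 2.4, the same argument applies whenever $A$ is injective, $2\le k_0<\infty$, and $M_{u_0}$ has only real zeros.

## 3. A unified treatment of MPE, RRE, MMPE, and TEA through VEA

In this section $\boldsymbol B$ is a real or complex Hilbert space, taken over its own field, with inner product $(\cdot,\cdot)$ linear in the second argument. Let $C$ and $b$ be as before, and put $r_0=r(x_0)$. By [15, Theorem 2.3], the approximation $s_k=s_{0,k}$ of each of the four methods is determined by

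$$s_k=x_0+S(C)r_0,\quad\deg S<k,\qquad(D^iq,r(s_k))=0,\quad0\le i<k,\tag{3.1}$$

where the vector $q$ and the linear operator $D$ are as follows.

| Method | $q$ | $D$ |
|---|---|---|
| MPE (Arnoldi) | $r_0$ | $C$ |
| RRE (GMRES) | $Cr_0$ | $C$ |
| TEA (Lanczos) | the auxiliary vector of TEA | $C^*$ |
| MMPE with vectors $q_i$ | $q_0$ | any operator with $D^iq_0=q_i$, $i<k$ |

Define

$$F_k=\det\big[(D^iq,C^jr_0)\big]_{i,j=0}^{k-1},\qquad G_k=\det\big[(D^iq,C^{j+1}r_0)\big]_{i,j=0}^{k-1}.$$

The equations (3.1) determine $S$ uniquely exactly when $G_k\ne0$.

We combine Theorem 2.2 with two classical devices: the splitting of a polynomial into even and odd parts, and the representation of a determinant as the Pfaffian of a block matrix. (For the latter, and for a related use of a relaxation parameter, see [11].) For real $\theta\ne0$, generate $\hat x_j=(a_j;v_j;a'_j;v'_j)$ from $\hat x_0=(x_0;0;0;0)$ by

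$$a_{j+1}=a_j+\theta v_j,\qquad v_{j+1}=v_j+\theta(b-Ca_j),\tag{3.2a}$$

$$a'_{j+1}=a'_j+\theta v'_j,\qquad v'_{j+1}=v'_j+\theta(q-Da'_j).\tag{3.2b}$$

Note that (3.2a) is Euler's method for $\ddot a+Ca=b$.

Let $\bar{\boldsymbol B}$ denote $\boldsymbol B$ with conjugated scalar multiplication, so that $(\cdot,\cdot)$ is bilinear on $\bar{\boldsymbol B}\times\boldsymbol B$. In the real case $\bar{\boldsymbol B}=\boldsymbol B$. On $X=\boldsymbol B\times\boldsymbol B\times\bar{\boldsymbol B}\times\bar{\boldsymbol B}$ we use the quadratic form

$$\langle\hat x,\hat x\rangle=(v',v)+(a',Ca),\qquad\hat x=(a;v;a';v').\tag{3.3}$$

We can now state the second main result.

**Theorem 3.1.** *Apply VEA with the form (3.3) to the sequence (3.2). For $k\ge1$ the following are equivalent:*

(a) *$F_jG_j\ne0$ for $1\le j\le k$;*

(b) *$\varepsilon_{2k}^{(0)}$ exists for some $\theta\neq0$;*

(c) *$\varepsilon_{2k}^{(0)}$ exists for all but finitely many $\theta$.*

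*Whenever $\varepsilon_{2k}^{(0)}$ exists, its first component is $s_k$.*

**Proof.** Let $L(a;v;a';v')=(v;-Ca;v';-Da')$. The differences of the sequence are $\hat u_j=\theta(I+\theta L)^j(0;r_0;0;q)$, and $-L^2=\operatorname{diag}(C,C,D,D)$. Introduce the variables $w=(z-1)/\theta$ and $\lambda=-w^2$, and write each polynomial as $p=E(\lambda)+wO(\lambda)$. Then

$$\hat u[p]=\theta\big(O(C)r_0;\ E(C)r_0;\ O(D)q;\ E(D)q\big),\tag{3.4}$$

where the last two components are formed in $\bar{\boldsymbol B}$.

Let $\phi$ be the bilinear form with $\phi(\lambda^i,\lambda^j)=(D^iq,C^jr_0)$. By (3.3) and (3.4),

$$\langle\hat u[p],\hat u[p]\rangle=\theta^2\{\phi(E,E)+\phi(O,\lambda O)\}.\tag{3.5}$$

The form of Lemma 2.1 is therefore

$$\omega(p_1,p_2)=\theta\{\phi(O_2,E_1)-\phi(O_1,E_2)\}.\tag{3.6}$$

Indeed, (3.6) is skew, and since $wp=-\lambda O+wE$, its value $\omega(p,zp)=\theta\,\omega(p,wp)$ equals (3.5).

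On $W_{0,2j-1}$, both $E$ and $O$ range over the polynomials of degree less than $j$. On $W_{0,2j}$, the same is true of $E/\lambda$ and $O$. In both cases the matrix of (3.6) has zero diagonal blocks, and its off-diagonal blocks are, up to a nonzero factor and transposition, the matrices of $F_j$ and $G_j$ respectively. Thus

$$(0,2j-1)\text{ is regular}\iff F_j\ne0,\qquad(0,2j)\text{ is regular}\iff G_j\ne0.\tag{3.7}$$

By Theorem 2.2, (b) implies (a).

Assume (a), and let $m\le2k$. In the variable $w$, neither $\omega/\theta$ nor $W_{0,m}$ depends on $\theta$, and $W_{n,m}=(1+\theta w)^nW_{0,m}$. Multiply a fixed basis of $W_{0,m}$ by $(1+\theta w)^n$. The determinant of $\omega/\theta$ in the resulting basis is a polynomial in $\theta$, and by (3.7) it does not vanish at $\theta=0$. So $(n,m)$ is regular for all but finitely many $\theta$. Only finitely many pairs are involved in $\varepsilon_{2k}^{(0)}$, which proves (c). Clearly (c) implies (b).

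Finally, suppose that $\varepsilon_{2k}^{(0)}$ exists. Then $G_k\ne0$. With $S$ as in (3.1), the polynomial $R=1-\lambda S(\lambda)$ satisfies $\phi(O,R)=0$ for $\deg O<k$. By (3.6), $R$ is $\omega$-orthogonal to $\mathcal P_{2k}$, and it equals $1$ at $z=1$. Hence $P_{0,2k}=R$. Since $(R-1)/(z-1)=wS/\theta$, Theorem 2.2 and (3.4) give

$$\varepsilon_{2k}^{(0)}=\hat x_0+\hat u[wS/\theta]=(s_k;\,0;\,S(D)q;\,0).\qquad\square$$

**Note.** For MPE and RRE, one of $F_j,G_j$ is, up to conjugation, $\det[(C^ir_0,C^{l+1}r_0)]_{i,l=0}^{j-1}$. The other is a Gram determinant that is nonzero whenever the first is. Condition (a) then says only that the MPE approximations $s_1,\ldots,s_k$ are well defined. For TEA, $F_j$ and $G_j$ are the Hankel determinants that govern breakdown of the biconjugate gradient method.

For real systems that satisfy the hypothesis of [15, Theorem 2.2], we can dispense with (3.2b), the indefinite form, and the exceptional values of $\theta$.

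**Theorem 3.2.** *Let $\boldsymbol B$ be real, let $(x,Cx)\ge\mu\|x\|^2$ for some $\mu>0$ and all $x$, and let $\theta\ne0$ be arbitrary. Let $k_0\le\infty$ be the degree of the minimal polynomial of $C$ with respect to $r_0$. Apply Wynn's algorithm to the sequence $(a_j;v_j)$ of (3.2a), with the Hilbert norm*

$$\|(a;v)\|^2=\|v\|^2+(a,Ca)\quad\text{for MPE},\tag{3.8a}$$

$$\|(a;v)\|^2=(v,Cv)+\|Ca\|^2\quad\text{for RRE}.\tag{3.8b}$$

*Then $\varepsilon_m^{(n)}$ exists for all $n$ and all $m\le2k_0$, and $\varepsilon_{2k}^{(0)}=(s_k;0)$ for $k\le k_0$. Moreover, with the norm (3.8a),*

$$\varepsilon_{2k+1}^{(0)}=\frac{(0;\rho_k)}{\theta\|\rho_k\|^2},\qquad k<k_0,\tag{3.9}$$

*where $\rho_k$ is the $k$th residual of RRE, that is, of GMRES.*

**Proof.** Here $\hat u[p]$ consists of the first two components of (3.4). Each of the norms (3.8) again gives (3.5), with the $\phi$ of the corresponding method. So (3.6) and (3.7) remain valid.

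The sequence is generated by $I+\theta L$, where now $L(a;v)=(v;-Ca)$. The operator $L$ is invertible. The operator $I+\theta L$ is injective, because $(I-\theta L)(I+\theta L)$ acts as $I+\theta^2C$ in each component. For $j\le k_0$ the matrix defining $F_j$ has positive definite symmetric part, so $F_j\ne0$. By (3.7) and (2.10), the index $\kappa$ of this sequence is at least $k_0$. Theorem 2.4(b) now gives existence, and the last paragraph of the preceding proof gives $\varepsilon_{2k}^{(0)}=(s_k;0)$.

For (3.9), write $\rho_k=\tilde R(C)r_0$ with $\deg\tilde R\le k$ and $\tilde R(0)=1$. This vector is nonzero and orthogonal to $CK_k(C,r_0)$. For the $\phi$ of MPE it follows that $\phi(\tilde R,E)=E(0)\|\rho_k\|^2$ whenever $\deg E\le k$. By (3.6), the polynomial $P=w\tilde R(\lambda)/(\theta\|\rho_k\|^2)$ satisfies $\omega(t,P)=t(1)$ for all $t\in\mathcal P_{2k+1}$. Hence $P=P_{0,2k+1}$ and $\varepsilon_{2k+1}^{(0)}=\hat u[P/(\theta w)]$. By (3.4), this is (3.9). □

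The vectors $\rho_k/\|\rho_k\|^2$ also occur in the identities of [16] that link RRE with MPE. When $C$ is symmetric positive definite, Theorem 3.2 says that the conjugate gradient method is Wynn's algorithm applied, in the energy norm, to the Euler iterates for $\ddot a+Ca=b$.

We finally drop the assumption of linearity. Let $x_j$ and $q_j$ be arbitrary sequences in $\boldsymbol B$, let $u_j=x_{j+1}-x_j$, and consider

$$s_{n,k}=\sum_{j=0}^k\gamma_jx_{n+j},\qquad\sum_{j=0}^k\gamma_j=1,\qquad\sum_{j=0}^k(q_{n+i},u_{n+j})\gamma_j=0,\quad0\le i<k.\tag{3.10}$$

This is MPE for $q_j=u_j$, RRE for $q_j=u_{j+1}-u_j$, and MMPE for prescribed $q_j$ and $n=0$. In the space $X$ above, define an interlaced sequence and a quadratic form by

$$\hat x_0=(x_0;0;0;0),\qquad\hat u_{2j}=(u_j;0;q_j;0),\qquad\hat u_{2j+1}=(0;u_{j+1};0;q_j),$$

$$\hat x_{j+1}=\hat x_j+\hat u_j,\qquad\langle\hat x,\hat x\rangle=(a',a)-(v',v).\tag{3.11}$$

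**Theorem 3.3.** *Apply VEA to (3.11). If $\varepsilon_{2k}^{(2n)}$ exists, then (3.10) has a unique solution, and the first component of $\varepsilon_{2k}^{(2n)}$ is $s_{n,k}$. For MPE and RRE in $\boldsymbol B=\mathbb R^N$ with $k\le N$, this entry exists for almost every choice of the finitely many $x_j$ on which it depends.*

**Proof.** Put $\zeta=z^2$, write $p=E(\zeta)+zO(\zeta)$, and let $\psi$ be the bilinear form with $\psi(\zeta^i,\zeta^j)=(q_i,u_j)$. Then

$$\langle\hat u[p],\hat u[p]\rangle=\psi(E,E)-\psi(O,\zeta O),\tag{3.12}$$

and Lemma 2.1 gives $\omega(p_1,p_2)=\psi(O_2,E_1)-\psi(O_1,E_2)$.

Regularity of $(2n,2k-1)$ means that $[(q_{n+i},u_{n+j})]_{i,j=0}^{k-1}$ is nonsingular. The homogeneous equations in (3.10) thus have a one-dimensional solution space. For a nonzero solution, $p=\sum\gamma_jz^{2n+2j}$ is $\omega$-orthogonal to $V_{2n,2k}$, and regularity of $(2n,2k)$ forces $p(1)\ne0$. So (3.10) has a unique solution, for which $p=P_{2n,2k}$. The first component of $\hat x_{2j}$ is $x_j$, and the first assertion follows from Theorem 2.2.

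For the second assertion, note that regularity of a pair is the nonvanishing of a polynomial in the coordinates of the $x_j$. It therefore suffices to exhibit one sequence for which all pairs with $m\le2N$ are regular. Take $u_j=A^ju_0$, where $A$ is diagonal with distinct negative entries and $u_0=(1,\ldots,1)^T$, and put $C=I-A$.

The operator $T(a;v)=(Av;a)$ satisfies $p(T)(u_0;0)=(E(A)u_0;O(A)u_0)$, and both $T$ and $I-T$ are invertible. Up to an overall sign, (3.12) is the squared norm of $p(T)(u_0;0)$ in the positive definite form $\|a\|^2-(v,Av)$ for MPE, or $(a,Ca)-(Cv,Av)$ for RRE. The matrix $[(q_i,u_j)]_{i,j=0}^{N-1}$ is definite, so $(0,2N-1)$ is regular. By (2.10) and Lemma 2.3(d), applied to $T$, all pairs with $m\le2N$ are regular. □

## References

[1] C. Brezinski, Généralisations de la transformation de Shanks, de la table de Padé et de l'ε-algorithme, *Calcolo* **12** (1975) 317–360.

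[2] C. Brezinski, M. Redivo-Zaglia and Y. Saad, Shanks sequence transformations and Anderson acceleration, *SIAM Rev.* **60** (2018) 646–669.

[3] S. Cabay and L.W. Jackson, A polynomial extrapolation method for finding limits and antilimits of vector sequences, *SIAM J. Numer. Anal.* **13** (1976) 734–752.

[4] X.-K. Chang, Y. He, X.-B. Hu and S.-H. Li, Partial-skew-orthogonal polynomials and related integrable lattices with Pfaffian tau-functions, *Comm. Math. Phys.* **364** (2018) 1069–1119.

[5] R.P. Eddy, Extrapolating to the limit of a vector sequence, in: P.C.C. Wang, Ed., *Information Linkage Between Applied Mathematics and Industry* (Academic Press, New York, 1979) 387–396.

[6] A. Edelman, S. Jeong and S. Schaub, Sampling Pfaffian point processes and the symplectic Arnoldi method, arXiv:2605.01202, 2026.

[7] W.F. Ford and A. Sidi, Recursive algorithms for vector extrapolation methods, *Appl. Numer. Math.* **4** (1988) 477–489.

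[8] P.R. Graves-Morris, Vector valued rational interpolants I, *Numer. Math.* **42** (1983) 331–348.

[9] P.R. Graves-Morris and C.D. Jenkins, Vector-valued rational interpolants III, *Constr. Approx.* **2** (1986) 263–289.

[10] K. Jbilou, A survey of scalar and vector extrapolation, arXiv:2602.01301, 2026.

[11] S.-H. Li, Discrete integrable systems and condensation algorithms for Pfaffians, arXiv:2006.06221, 2020.

[12] J.B. McLeod, A note on the ε-algorithm, *Computing* **7** (1971) 17–24.

[13] M. Mešina, Convergence acceleration for the iterative solution of the equations $X=AX+f$, *Comput. Methods Appl. Mech. Engrg.* **10** (1977) 165–173.

[14] A. Salam and P.R. Graves-Morris, On the vector ε-algorithm for solving linear systems of equations, *Numer. Algorithms* **29** (2002) 229–247.

[15] A. Sidi, Extrapolation vs. projection methods for linear systems of equations, *J. Comput. Appl. Math.* **22** (1988) 71–88.

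[16] A. Sidi, Minimal polynomial and reduced rank extrapolation methods are related, *Adv. Comput. Math.* **43** (2017) 151–170.

[17] A. Sidi, W.F. Ford and D.A. Smith, Acceleration of convergence of vector sequences, *SIAM J. Numer. Anal.* **23** (1986) 178–196.

[18] H.F. Walker and P. Ni, Anderson acceleration for fixed-point iterations, *SIAM J. Numer. Anal.* **49** (2011) 1715–1735.

[19] P. Wynn, Acceleration techniques for iterated vector and matrix problems, *Math. Comp.* **16** (1962) 301–322.
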